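# The Optimal Cost of the Random Quadratic Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plant layout, graph partitioning and graph alignment are all instances of the quadratic assignment problem (QAP). Paul, Shao and Stanley predicted that, for a random flow matrix $A$ and an arbitrary distance matrix $B$, the extreme costs differ from the average by $\pm\sigma_A f(B)N^{3/2}$. They left $f$ undetermined. We determine $f$ and prove the prediction when $A$ is symmetric with i.i.d. entries having an exponential moment. The error is $O(N^{3/2}/\sqrt{\ln N})$, uniformly over all symmetric $B$ with entries in $[-1,1]$. No assumption is made on the rank, signature or convergence of $B$. The coefficient $f(B)$, which can grow like $\sqrt{\ln N}$, is given by a min–max formula involving a single facility. The same formula gives the leading order when $B$ is a $d$-regular graph with $\ln N\ll d\le N^{1-\alpha}$, whereas no distribution-free formula exists for $d\ll\ln N$. The proof builds on a recent convexity theorem of Boursier, Chen, Ho, Issa and Mourrat.

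---

The quadratic assignment problem of Koopmans and Beckmann [1] asks how best to place $N$ facilities on $N$ locations. Given flows $A_{ij}$ and distances $B_{ab}$, a permutation $\pi\in S_N$ has cost
$$C(\pi)=\sum_{i\ne j}A_{ij}B_{\pi(i)\pi(j)}.\tag{1}$$
Throughout, both matrices are symmetric, $B$ is deterministic, and the $A_{ij}$ with $i<j$ are i.i.d. with mean $\mu_A$ and standard deviation $\sigma_A>0$. Every permutation then has expected cost $C_{\rm rand}=\mu_A\sum_{a\ne b}B_{ab}$.

Early probabilistic work showed that the best and worst costs of a fully random instance have ratio tending to one [2]. What optimization gains therefore lies in the next term. Using replicas, Paul, Shao and Stanley [3] argued that for any $B$
$$C_{\min}\approx C_{\rm rand}-\sigma_Af(B)N^{3/2},\qquad C_{\max}\approx C_{\rm rand}+\sigma_Af(B)N^{3/2},\tag{2}$$
with a function $f$ that they did not compute.

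Sharp results of this form have since been obtained at two extremes. When $B$ has bounded rank and its rows have a limiting distribution, the QAP is a vector spin glass. Convex interactions, including graph bisection, were treated in [4, 5]. Without convexity, Ho [6] proved that the free energy converges, and Boursier, Chen, Ho, Issa and Mourrat [7] identified its limit by a Hopf formula. In all this work the spin dimension and the interaction stay fixed as $N\to\infty$.

At the other extreme, $B$ is itself random. For two Erdős–Rényi graphs of density $\rho$, with $\sqrt{\ln N/N}\ll\rho\ll1$, Du, Gong and Huang [8] showed by the second moment method that the gain is $(2+o(1))\rho N^{3/2}\sqrt{\ln N}$. The factor $\sqrt{\ln N}$ is also present at constant density [9], although [3] predicted a constant for two random matrices. Entries of size $(\ln N)^{-1/2}$ can thus contribute to (2), and a general $B$ cannot be replaced by a bounded-rank approximation.

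Here we give one formula that covers both extremes and everything between them. To state it, define a *path* on a finite set $\Sigma$ to be a step function $Q(m)=\sum_{l:\,m_l\le m}Q^l$. Its *levels* are $0=m_0<\dots<m_k$, and its *jumps* $Q^l$ are positive semidefinite matrices indexed by $\Sigma$. For independent $Z^l\sim\mathcal N(0,Q^l)$ and $h\in\mathbb R^\Sigma$, set
$$\Phi_k(h)=\max_s h_s,\qquad \Phi_{l-1}(h)=\frac1{m_l}\ln\mathbb E\exp\Big[m_l\,\Phi_l\big(h+Z^l-\tfrac{m_l}2\operatorname{diag}Q^l\big)\Big].\tag{3}$$
The step $l=0$ is read as a plain expectation. Write $\Phi(Q,h)=\Phi_{-1}(h)$. For a path $q$ on the set of locations $[N]$, put
$$\psi(q)=\inf_{h\in\mathbb R^N}\Big\{\Phi(q,h)-\frac1N\sum_ah_a\Big\}.$$
This describes one facility choosing a location, with prices $h$ that make all locations equally likely.

Let $\mathcal D$ be the set of paths on $[N]$ whose values are doubly stochastic and whose final value is $I$. For $p,r\in\mathcal D$ define
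$$J(p,r)=\frac12\int_0^\infty\operatorname{tr}\big[(I-p)B(I-r)B\big]\,dm,\qquad \mathcal P(p,r)=N\psi\big(B(p+r)B\big)+J(p,r),\tag{4}$$
$$f(B)=\sqrt2\,N^{-3/2}\inf_{p\in\mathcal D}\sup_{r\in\mathcal D}\mathcal P(p,r).\tag{5}$$
The letter $K$ denotes absolute constants.

**Theorem.** *Let $N\ge2$. Let $B$ be symmetric, with $|B_{ab}|\le1$ and $\sum_bB_{ab}^2\le d$ for every $a$. Suppose that $x=(A_{12}-\mu_A)/\sigma_A$ satisfies $\mathbb E[|x|^3e^{|x|/\kappa}]\le\kappa$, and that $d\ge\kappa^2\ln N$. Then*
$$\mathbb E\big|C_{\max}-C_{\rm rand}-\sigma_Af(B)N^{3/2}\big|\le K\sigma_AN\sqrt{d\ln N}\left[\frac1{\ln N}+\Big(\frac{\kappa^2\ln N}d\Big)^{1/20}\right].\tag{6}$$
*The same bound holds for $\mathbb E|C_{\min}-C_{\rm rand}+\sigma_Af(B)N^{3/2}|$.*

Every law with an exponential moment satisfies the hypothesis for some $\kappa$. For a fixed such law there are three consequences, with errors understood in $L^1$. The first is the case $d=N$, and the others are proved in Appendix E.

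- **Bounded matrices.** Both relations (2) hold with error $O(N^{3/2}/\sqrt{\ln N})$, uniformly over symmetric $B$ with entries in $[-1,1]$.

- **Regular graphs.** Fix $\alpha>0$. If $B$ is the adjacency matrix of any $d$-regular graph with $\ln N\ll d\le N^{1-\alpha}$, then $(C_{\max}-C_{\rm rand})/(\sigma_Af(B)N^{3/2})\to1$. If $1\le d\ll\ln N$, Gaussian and $\pm1$ flows give optima of different orders.

- **The hypercube.** If $B$ is the Hamming distance on a cube with $N$ vertices, then
$$C_{\max/\min}=C_{\rm rand}\pm\sigma_A\big(P_*\log_2N+O(1)\big)N^{3/2},$$
where $P_*\approx0.7632$ is the Sherrington–Kirkpatrick ground state constant.

If the locations of a fixed matrix are duplicated more and more often, (5) is a zero-temperature counterpart of the formula in [7]. The theorem says that it is already accurate with no duplication, when the spins take as many values as there are sites.

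We now prove the theorem, leaving the estimates to the appendices. The framework is Mourrat's Hamilton–Jacobi approach [10], in the form used in [7].

Replacing $B$ by $cB$ with $c>0$, and $p(m),r(m)$ by $p(cm),r(cm)$, multiplies $\mathcal P$ by $c$. Hence $f(cB)=cf(B)$. We divide $B$ by $\sqrt d$, so that from here through Appendix C
$$|B_{ab}|\le d^{-1/2},\qquad \sum_bB_{ab}^2\le1 .$$
Matrices carry the Frobenius inner product and norm, so $\|B\|^2\le N$. With i.i.d. standard Gaussians $G_{ij}$, put
$$V=\mathbb E\max_\pi\sum_{i,j}G_{ij}B_{\pi(i)\pi(j)},\qquad \eta=\Big(\frac{\ln N}d\Big)^{1/20}\le1,\qquad \mathcal E=\eta N\sqrt{\ln N}+\frac N{\sqrt{\ln N}}.$$
Appendix D shows that the theorem follows from
$$\Big|V-\inf_p\sup_r\mathcal P(p,r)\Big|\le K\mathcal E.\tag{7}$$

The overlap of two permutations is the permutation matrix
$$R(\pi,\tau)_{ab}=\sum_i\mathbf 1\{\pi(i)=a,\ \tau(i)=b\}.$$
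The Gaussian cost has covariance $\xi(R)$, where $\xi(X)=\langle B,XBX^T\rangle$. Giving each facility an independent field of covariance $q$ produces a linear assignment cost of covariance $\langle q,R\rangle$. We interpolate between the two. Set
$$k+1=\lceil\eta^{-4}\rceil,\qquad\delta=\eta^3\sqrt{\ln N},\qquad\beta=(k+1)\delta,\qquad\epsilon=\eta^6 .$$
Let $\Phi^\beta$ be the recursion (3) with the jumps at levels $\ge\beta$ deleted and the maximum replaced by $\beta^{-1}\ln\sum_se^{\beta h_s}$. For $t\ge0$ and a path $q$ on $[N]$, define on $\Sigma=S_N$
$$F(t,q)=\Phi^\beta\big(t\xi(R)+\langle q,R\rangle,\,0\big).$$

Appendix A constructs random overlaps $R_m$, depending on $(t,q)$, such that
$$dF=\frac12\int_0^\beta\Big[\big(\xi(I)-\mathbb E\xi(R_m)\big)\,dt+\big\langle I-\bar R(m),\,dq(m)\big\rangle\Big]dm,\qquad \bar R(m)=\mathbb ER_m .\tag{8}$$
Extended by $I$ for $m\ge\beta$, the path $\bar R$ lies in $\mathcal D$. Since $0\preceq I-\bar R\preceq I$, it follows that
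$$0\le F(t,q)-F(t,q')\le\frac12\int_0^\beta\operatorname{tr}(q-q')\,dm\qquad\text{whenever }q'\preceq q.\tag{9}$$

We use three facts. The first is quoted, and Appendix A translates its notation. The other two are the new estimates, proved in Appendices B and C.

**Proposition 1** ([7, Theorem 5.1]). *For every $N$, $B$ and $\beta$, the function $F$ is jointly concave in $(t,q)$.*

Call $q$ *admissible* if its levels below $\beta$ are $0,\delta,\dots,k\delta$ and each of these jumps is $\succeq\epsilon B^2$.

**Proposition 2.** *For $t\ge0$ and admissible $q$,*
$$\int_0^\beta\big|\mathbb E\xi(R_m)-\xi(\bar R(m))\big|\,dm\le K\mathcal E.$$

**Proposition 3.** *If the diagonal entries of $q$ never exceed $2$, then*
$$0\le N\psi(q)-\Phi(\langle q,R\rangle,0)\le KN/\sqrt{\ln N}.$$

In fixed dimension, the analogue of Proposition 2 comes from concentration of the overlap, and that of Proposition 3 from the law of large numbers. Neither is available here. The overlap is a permutation matrix and need not be near its mean, and $N$ independent uniform choices leave a fraction about $1/e$ of the locations empty.

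For $p\in\mathcal D$, let $\hat p(m)=p(\delta\lfloor m/\delta\rfloor)$ for $m<\beta$, and $\hat p(m)=I$ otherwise. Call $p$ a *grid path* if $p=\hat p$. Let $q_*$ be the path with jumps $\epsilon B^2$ at $0,\delta,\dots,k\delta$. If at least one of $p,r$ is a grid path, then
$$\mathcal P(p,r)=F\big(0,\,q_*+B(\hat p+\hat r)B\big)+J(\hat p,\hat r)+O(\mathcal E).\tag{10}$$
To see this, first apply Proposition 3, noting that $B(p+r)B\preceq2B^2$. Passing from $\Phi$ to $\Phi^\beta$ costs at most $\beta^{-1}\ln N!$, by (A1). By (9), rounding the paths costs at most $\delta N$, and adding $q_*$ costs at most $\beta(k+1)\epsilon N$. The integrand of $J$ is nonincreasing, lies in $[0,N]$ and vanishes for $m\ge\beta$, so rounding changes $J$ by at most $\delta N$. Each of these errors is $O(\mathcal E)$. The same estimates give
$$F(1,q_*)=V+O(\mathcal E).\tag{11}$$

For symmetric $X,Y$ we have the identity
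$$\langle I-X,\,B(X+Y)B\rangle-\xi(I)+\xi(X)=-\operatorname{tr}\big[(I-X)B(I-Y)B\big].$$
Combine it with (8) and Proposition 2. For $t>0$, admissible $q$, $\bar R=\bar R_{t,q}$ and any grid path $r$, we obtain
$$\frac d{ds}\Big|_{s=0+}F\big(t-s,\;q+sB(\bar R+r)B\big)=-J(\bar R,r)+O(\mathcal E).\tag{12}$$
Both halves of (7) follow from this.

First take $p=\bar R_{1,q_*}$, which is a grid path. A concave function lies below its tangents, so for every $r\in\mathcal D$,
$$F\big(0,\,q_*+B(p+\hat r)B\big)\le F(1,q_*)-J(p,\hat r)+K\mathcal E.$$
By (10) and (11), $\sup_r\mathcal P(p,r)\le V+K\mathcal E$.

Next let $p\in\mathcal D$ be arbitrary. As in the adaptive interpolation method [11], solve
$$q_0=q_*,\qquad \frac{dq_s}{ds}=B\big(\bar R_{1-s,q_s}+\hat p\big)B,\qquad0\le s\le1 .$$
The right side is bounded and continuous, and takes values in the finite-dimensional cone of paths with levels $0,\delta,\dots,\beta$. Peano's construction therefore gives an admissible solution. Put $r=\int_0^1\bar R_{1-s,q_s}\,ds$, which is a grid path. Since $J$ is symmetric and affine in each argument, integrating (12) gives
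$$F\big(0,\,q_*+B(\hat p+r)B\big)=F(1,q_*)-J(\hat p,r)+O(\mathcal E).$$
Hence $\mathcal P(p,r)\ge V-K\mathcal E$. This proves (7). ∎

The formula simplifies when $B$ or $-B$ is positive semidefinite on vectors of sum zero. This includes the grid and graph partitioning matrices simulated in [3]. In that case the theorem also holds with $\inf_p\mathcal P(p,p)$ in place of the min–max.

Indeed, this infimum is at most the min–max. For the converse, take $q_s=q_*+2sB\hat pB$. By (8) and Proposition 2,
$$\frac d{ds}F(1-s,q_s)=-J(\hat p,\hat p)+\frac12\int_0^\beta\xi(\bar R-\hat p)\,dm+O(\mathcal E).$$
The integrand is nonnegative, because $\bar R-\hat p$ is symmetric with zero row sums. The inequality "$\ge$" in (10) does not require a grid path, so $V\le\mathcal P(p,p)+K\mathcal E$.

To conclude, the form (2) is correct for all bounded symmetric $B$ and all i.i.d. flows with an exponential moment, provided $f(B)$ is allowed to grow with $N$. Its value is given by (5). We do not claim that (5) can be evaluated efficiently. Problems of bounded degree, such as the traveling salesman problem, lie outside the range where (6) is informative.

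## Appendix A: The tilted measure

We have $\mathbb E\exp[m_l(Z^l_s-m_lQ^l_{ss}/2)]=1$, and $m^{-1}\ln\sum_se^{mh_s}$ decreases in $m$. Downward induction in (3) thus gives, for $l\ge1$,
$$\max_sh_s\le\Phi_{l-1}(h)\le m_l^{-1}\ln\sum_se^{m_lh_s}.$$
Apply this at the first level $m_l\ge\beta$, if there is one. The remaining steps are monotone and commute with adding constants, so
$$0\le\Phi^\beta(Q,h)-\Phi(Q,h)\le\beta^{-1}\ln|\Sigma|.\tag{A1}$$

Now consider the recursion for $\Phi^\beta$, with levels $m_0<\dots<m_k<m_{k+1}:=\beta$. Each $\Phi_l$ is smooth, and is convex by Hölder's inequality. Write $Z^l$ as a linear image of a standard Gaussian vector $\omega^l$, and let $\mathcal F_l$ be generated by $\omega^0,\dots,\omega^l$. Evaluate $\Phi_l$ at
$$h_l=h+\sum_{j\le l}\big(Z^j-\tfrac12m_j\operatorname{diag}Q^j\big).$$

Under the *tilted measure* $\mathbb Q$, the vector $\omega^l$ has density $e^{m_l(\Phi_l-\Phi_{l-1})}$ relative to the Gaussian, given $\mathcal F_{l-1}$. A state $s$ is then drawn with probability $e^{\beta(h_k(s)-\Phi_k)}$. The joint density is
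$$\exp\Big[\beta h_k(s)-\sum_{l=0}^k(m_{l+1}-m_l)\Phi_l\Big].\tag{A2}$$
In the rest of this appendix and in the next, expectations refer to $\mathbb Q$.

Differentiating the recursion shows that $\lambda_l=\nabla\Phi_l$ is the law of $s$ given $\mathcal F_l$, and that
$$\nabla^2\Phi_{l-1}=\mathbb E[\nabla^2\Phi_l\mid\mathcal F_{l-1}]+m_l\operatorname{Cov}(\lambda_l\mid\mathcal F_{l-1}).$$
Put $a_l=\mathbb E[\operatorname{diag}\lambda_l-\lambda_l\lambda_l^T]$ and $a_{k+1}=0$. Then $\mathbb E\nabla^2\Phi_l=\sum_{j>l}m_j(a_{j-1}-a_j)$. Gaussian interpolation gives
$$\frac{\partial\Phi^\beta}{\partial Q^l}=\frac12\big(\mathbb E\nabla^2\Phi_l-m_la_l\big)=\frac12\sum_{j=l}^k(m_{j+1}-m_j)\,a_j.\tag{A3}$$
These derivatives are continuous up to the boundary of the semidefinite cone.

On $\Sigma=S_N$, call the state $\pi$. Draw $\tau_l$ from $\lambda_l$, conditionally independently of everything else given $\mathcal F_l$. Put $R_m=R(\pi,\tau_l)$ for $m_l\le m<m_{l+1}$. Then (A3) is (8). If $\lambda_l^i$ is the conditional law of $\pi(i)$, then $\bar R(m_l)=\sum_i\mathbb E\,\lambda_l^i(\lambda_l^i)^T$. This matrix is doubly stochastic and positive semidefinite. It increases with $l$ because $\lambda^i_l$ is a martingale.

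Finally, Theorem 5.1 of [7] concerns mean-field Gaussian models with spins in the unit ball of $\mathbb R^D$ and covariance $N\xi$, where $\xi$ is an entire function of the normalized overlap and vanishes at zero. It states that, once the empirical measure of the spins is prescribed, the enriched free energy $\overline F_N(t,q)$ is jointly convex for every finite $N$. Take $D=N$, our $\xi$, and the uniform measure on the standard basis. The configurations are then the permutations. The cascade used in [7] is evaluated by our recursion [12, Section 2.3], and
$$F(t,q)=-\frac N\beta\,\overline F_N\Big(\tfrac12\beta^2Nt,\ \tfrac12\beta^2q(\beta\,\cdot)\Big)+\text{an affine function of }(t,q).$$
This is Proposition 1.

## Appendix B: Decoupling of pairs

We prove Proposition 2. Revealing a few coordinates of a random permutation makes most pairs of coordinates nearly independent. We show that it also barely moves the mean of $RB$.

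Here $m_l=l\delta$. Let $y_\pi$ be the matrix $(B_{\pi(i)b})_{i,b}$, so that $\langle y_\pi,y_\tau\rangle=\langle B^2,R(\pi,\tau)\rangle$. By admissibility we may write $Z^l(\pi)$ as $\sqrt\epsilon\langle g^l,y_\pi\rangle$ plus an independent term, where $g^l$ is a block of $\omega^l$. Put
$$v_l=\sum_\tau\lambda_l(\tau)y_\tau,\qquad v_{k+1}=y_\pi,\qquad\Delta_l=\mathbb E\|v_l-v_{l-1}\|^2 .$$
The $v_l$ form a martingale, so $\sum_{l=1}^{k+1}\Delta_l\le N$.

Let $\mathbb Q_e$ be $\mathbb Q$ conditioned on $\pi=\mathrm{id}$, with expectation $\mathbb E_e$. Relabelling the facilities preserves $\mathbb Q$. Any quantity invariant under relabelling therefore has the same law under $\mathbb Q$ and $\mathbb Q_e$. By (A2), the density of $\omega$ under $\mathbb Q_e$ is log-concave relative to the Gaussian. We take these two observations from [6, 7], where the use of log-concavity is credited to Aronow and Lopatto.

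Integrating by parts in (A2) gives, for $1\le j\le k$,
$$\mathbb E[g^j\mid\mathcal F_{j-1},\pi]=\sqrt\epsilon\;\mathbb E\Big[\beta y_\pi-\delta\sum_{i=j}^kv_i\;\Big|\;\mathcal F_{j-1},\pi\Big].\tag{B1}$$
Fix $S\subset[N]$ and put $L_S=|S|\ln N/(\epsilon\delta^2)$. We write $\mathsf H$, $\mathsf I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy.

**Step 1: fluctuations given the fields.** For $U=\pi|_S$ we claim that
$$\sum_{l=0}^k\mathbb E\big\|\mathbb E[y_\pi\mid\mathcal F_l,U]-v_l\big\|^2\le9(N+2L_S).\tag{B2}$$
Let
$$T_j=\sum_{i=j}^{k+1}m_i(v_i-v_{i-1}),\qquad t_j=m_j^{-1}\big\|\mathbb E[T_j\mid\mathcal F_{j-1},U]\big\|_{L^2}.$$
For $j\le k$, summation by parts in (B1) gives
$$\sqrt\epsilon\,\mathbb E[T_j\mid\mathcal F_{j-1},U]=\mathbb E[g^j\mid\mathcal F_{j-1},U]-\sqrt\epsilon\,m_jv_{j-1}.$$

Let $\gamma_j$ be the Gaussian law with identity covariance and mean $\sqrt\epsilon\,m_jv_{j-1}$. For any law, the squared distance from its mean to that of $\gamma_j$ is at most twice its entropy relative to $\gamma_j$. Hence
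$$\epsilon m_j^2t_j^2\le2\,\mathsf I(U;g^j\mid\mathcal F_{j-1})+2\,\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(g^j\mid\mathcal F_{j-1})\,\big\|\,\gamma_j\big).$$
The log-density in the last term has gradient $\sqrt\epsilon\,m_j\mathbb E[v_j-v_{j-1}\mid\mathcal F_{j-1},g^j]$. The Gaussian logarithmic Sobolev inequality [13] therefore bounds that term by $\epsilon m_j^2\Delta_j$. By the chain rule, the mutual informations sum to at most $\mathsf H(U)\le|S|\ln N$. Also $m_j\ge\delta$ and $t_{k+1}^2\le\Delta_{k+1}$. Thus $\sum_jt_j^2\le N+2L_S$.

Inverting the definition of $T_j$ gives
$$y_\pi-v_l=\frac{T_{l+1}}{m_{l+1}}-\sum_{j=l+2}^{k+1}\frac{T_j}{(j-1)m_j}.$$
The $l$th term of (B2) is therefore at most $\big(t_{l+1}+\sum_{j\ge l+2}t_j/(j-1)\big)^2$. Hardy's inequality, $\sum_n(\sum_{i\ge n}c_i/i)^2\le4\sum_ic_i^2$, now gives (B2).

**Step 2: fluctuations of the fields.** For $W=\tau_l|_S$ and $l\le k-2$ we claim that
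$$\mathbb E_e\big\|\mathbb E_e[v_l\mid W]-\mathbb E_ev_l\big\|^2\le2\Delta_{l+1}+8L_S.\tag{B3}$$
Let $D=g^{l+2}-g^{l+1}$. Given $\mathcal F_l$, the variable $W$ is independent of the later fields. Subtracting two instances of (B1) gives
$$\mathbb E_e[D\mid W]=\sqrt\epsilon\,\delta\,\mathbb E_e[v_{l+1}\mid W].$$
Log-concavity relative to the Gaussian implies $\mathbb E_e\exp\langle u,D-\mathbb E_eD\rangle\le e^{\|u\|^2}$ for all $u$ [13]. By Jensen's inequality and optimization in $u$,
$$\big\|\mathbb E_e[D\mid W=w]-\mathbb E_eD\big\|^2\le4\ln\frac1{\mathbb Q_e(W=w)}.$$
Averaging over $w$ bounds the left side of (B3), with $v_{l+1}$ in place of $v_l$, by $4L_S$. Since $\mathbb E_e\|v_{l+1}-v_l\|^2=\Delta_{l+1}$ by symmetry, (B3) follows. For the at most two remaining values of $l$, the left side of (B3) is at most $N$.

**Step 3: pinning.** This step is a form of the pinning lemma [14]. Choose $u$ uniformly in $[0,\theta]$, where $\theta=\eta^{16}$. Put each element of $[N]$ in $S$ independently with probability $u$. Fix $l$ and write
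$$\rho=\tau_l\pi^{-1},\qquad R=R_{m_l},\qquad R^S=\mathbb E\big[R\,\big|\,\rho|_S\big].$$

The function $\phi(u)=\sum_a\mathbb E_S\,\mathsf H(\rho(a)\mid\rho|_S)$ takes values in $[0,N\ln N]$. Differentiating the product measure gives
$$-\phi'(u)=\sum_{a,a'}\mathbb E_S\,\mathsf I\big(\rho(a);\rho(a')\,\big|\,\rho|_{S\setminus\{a'\}}\big)\ge\sum_{a,a'}\mathbb E_S\,\mathsf I\big(\rho(a);\rho(a')\,\big|\,\rho|_S\big).$$
Averaged over $u$, the last sum is thus at most $N\ln N/\theta$.

Now $\xi(R)=\sum_{a,a'}B_{aa'}B_{\rho(a)\rho(a')}$. Its conditional mean becomes $\xi(R^S)$ when the conditional law of each pair is replaced by the product of its marginals. Pinsker's inequality and Cauchy–Schwarz give
$$\big|\mathbb E\xi(R)-\mathbb E\xi(R^S)\big|\le d^{-1/2}\|B\|\sqrt{2N\ln N/\theta}\le\sqrt2\,\eta^2N.\tag{B4}$$
Here and below, expectations include the average over $S$.

**Step 4: conclusion.** Doubly stochastic matrices have operator norm one, so
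$$|\xi(R^S)-\xi(\mathbb ER)|\le2\sqrt N\,\|(R^S-\mathbb ER)B\|.$$
The law of $\rho$ is the same under $\mathbb Q_e$, where $\rho=\tau_l$ and $RB=y_{\tau_l}$. Under that measure,
$$(R^S-\mathbb ER)B=\mathbb E_e[y_{\tau_l}-v_l\mid W]+\big(\mathbb E_e[v_l\mid W]-\mathbb E_ev_l\big).$$

The second term is controlled by Step 2. By Jensen's inequality, the first has mean square at most $\mathbb E_e\|\mathbb E_e[y_{\tau_l}\mid\mathcal F_l,W]-v_l\|^2$. After averaging over $S$, this is the expectation of a function of $\lambda_l$ that is invariant under relabelling. It therefore equals the $S$-average of the $l$th term of (B2).

Since $\mathbb EL_S\le\eta^4N$ and $k+1\le2\eta^{-4}$, we obtain $\sum_l\mathbb E\|(R^S-\mathbb ER)B\|^2\le KN$. Together with (B4), this bounds the integral in Proposition 2 by
$$\sqrt2\,\beta\eta^2N+K\delta N\sqrt{k+1}\le K\eta N\sqrt{\ln N}.\qquad∎$$

## Appendix C: Reduction to a single facility

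We prove Proposition 3. Let $M=\frac1{10}\sqrt{\ln N}$. By (A1), we may replace $\Phi$ by $\Phi^b$ on both sides, where $b$ exceeds $M$ and all levels of $q$, and let $b\to\infty$ at the end.

The function minimized in $\psi$ is at least $\max_a h_a-N^{-1}\sum_ah_a$. Its infimum is therefore attained at some $h$ with $\sum_ah_a=0$. At this $h$ the gradient vanishes, so the location of a single facility is uniform under the tilted measure.

Give the $N$ facilities independent fields and the common prices $h$. Let $X_l$ be the recursion on all maps $x\in[N]^N$. It is a sum of $N$ single-facility recursions, and its tilted measure $\mathbb Q$ is a product. Let $Y_l$ be the recursion restricted to $S_N$. Clearly $Y_l\le X_l$, and we must bound $X_{-1}-Y_{-1}$.

**Step 1: the high levels.** The two recursions satisfy
$$Y_k-X_k=\frac1b\ln\mathbb Q(x\in S_N\mid\mathcal F_k),\qquad Y_{l-1}-X_{l-1}=\frac1{m_l}\ln\mathbb E_{\mathbb Q}\big[e^{m_l(Y_l-X_l)}\,\big|\,\mathcal F_{l-1}\big].$$
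Let $j$ be the last index with $m_j<M$. Let $\omega_i$ collect the Gaussian variables of facility $i$ up to index $j$, and let $\nu$ be its tilted law. Jensen's inequality, used on each side of $j$, gives
$$Y_j-X_j\ge\frac1M\ln\mathbb Q(x\in S_N\mid\mathcal F_j),\qquad Y_{-1}-X_{-1}\ge\int(Y_j-X_j)\,d\nu^{\otimes N}.$$

Let $\Gamma_0$ be the law of $(\omega_i)$ given $x\in S_N$. Its density relative to $\nu^{\otimes N}$ is $\mathbb Q(x\in S_N\mid\mathcal F_j)\,N^N/N!$. Since relative entropy is nonnegative,
$$\int(Y_j-X_j)\,d\Gamma_0\ge\frac1M\ln\frac{N!}{N^N}\ge-\frac NM.$$
Each marginal of $\Gamma_0$ is $\nu$, so $X_j$ has the same mean under $\Gamma_0$ and $\nu^{\otimes N}$. It remains to show that
$$\Big|\int Y_j\,d\Gamma_0-\int Y_j\,d\nu^{\otimes N}\Big|\le\frac{KN}{\sqrt{\ln N}}.\tag{C1}$$

**Step 2: a Sobolev inequality for the low levels.** Write $\nu=e^\Lambda\gamma$, with $\gamma$ standard Gaussian. Then
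$$\Lambda=m_j\Phi_j-\sum_{l<j}(m_{l+1}-m_l)\Phi_l.$$
Each $\Phi_l$ is $\sqrt2$-Lipschitz in $\omega$, so $\Lambda$ is $L$-Lipschitz with $L=2\sqrt2M$. We use a standard perturbation argument [15].

Suppose $\int w^2d\nu=1$. The Gaussian logarithmic Sobolev inequality applied to $we^{\Lambda/2}$ gives
$$\operatorname{Ent}_\nu(w^2)+\int w^2\Lambda\,d\nu\le4\int|\nabla w|^2d\nu+L^2 .$$
Gaussian concentration and $\int e^\Lambda d\gamma=1$ give $\int e^{-2\Lambda}d\nu=\int e^{-\Lambda}d\gamma\le e^{L^2}$. By the entropy inequality, $-\int w^2\Lambda\,d\nu\le\frac12(\operatorname{Ent}_\nu(w^2)+L^2)$. Since $3L^2\le\frac14\ln N$, we get for all $w$
$$\operatorname{Ent}_\nu(w^2)\le8\int|\nabla w|^2d\nu+\frac{\ln N}4\int w^2d\nu.\tag{C2}$$

Let $w_a(\omega)$ be the conditional probability that a single facility chooses location $a$. Let $w_{a,t}$ be its evolution under the $\nu$-reversible diffusion with generator $\Delta+(\nabla\Lambda-\omega)\cdot\nabla$. Then $\int w_{a,t}\,d\nu=1/N$ and $\sum_aw_{a,t}=1$.

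The function $u(t)=\int w_{a,t}^2\,d\nu$ satisfies $u(0)\le1/N$ and $u'=-2\int|\nabla w_{a,t}|^2d\nu$. Jensen's inequality gives $\operatorname{Ent}_\nu(w_{a,t}^2)\ge u\ln(N^2u)$. By (C2), $u'\le-u\ln N/16$ as long as $u\ge N^{-3/2}$. Therefore
$$c(t):=\sum_a\int w_{a,t}^2\,d\nu\le N^{-t/16},\qquad0\le t\le8.\tag{C3}$$

**Step 3: forgetting the permutation.** Run the diffusion independently at each facility, starting from $\Gamma_0$. The law $\Gamma_t$ at time $t$ is the mixture, over uniform $\pi$, of the measures $\bigotimes_i(Nw_{\pi(i),t}\,\nu)$.

Reveal the pairs $(\pi(i),\omega_i)$ in order, as in Stam's treatment of sampling without replacement [16]. When $n$ locations remain unused, they form a uniform $n$-subset. The next $\omega_i$ has, relative to $\nu$, the average of the densities $Nw_{a,t}$ over that subset. Its expected $\chi^2$-divergence from $\nu$ is thus at most $Nc(t)/n$. The chain rule, convexity and the bound $\mathrm{KL}\le\ln(1+\chi^2)\le\sqrt{\chi^2}$ give
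$$\mathrm{KL}(\Gamma_t\,\|\,\nu^{\otimes N})\le\sum_{n=1}^N\sqrt{Nc(t)/n}\le2N\sqrt{c(t)}.$$

We now integrate along the diffusion, as in [17]. Let $\mathcal I_t=-\frac d{dt}\mathrm{KL}(\Gamma_t\|\nu^{\otimes N})$ be the Fisher information. Since $|\nabla Y_j|^2\le2N$, integration by parts gives $|\frac d{dt}\int Y_j\,d\Gamma_t|\le\sqrt{2N\mathcal I_t}$. By Cauchy–Schwarz,
$$\Big|\int Y_j\,d\Gamma_t-\int Y_j\,d\Gamma_{t+s}\Big|\le2N\sqrt s\;c(t)^{1/4}.$$
Divide $[0,8]$ into intervals of length $1/\ln N$, the last possibly shorter. By (C3), these bounds decay geometrically and sum to at most $KN/\sqrt{\ln N}$.

At $t=8$, use maximal couplings in the same sequential construction. This couples $\Gamma_8$ with $\nu^{\otimes N}$ so that the expected number of differing facilities is at most $N\sqrt{c(8)}\le N^{3/4}$.

Let $z(\omega)=\sum_{l\le j}Z^l\in\mathbb R^N$ be the field of one facility. Replacing $\omega_i$ by $\omega_i'$ changes $Y_j$ by at most $\|z(\omega_i)\|_\infty+\|z(\omega_i')\|_\infty$. We have $\mathrm{KL}(\nu\|\gamma)\le L^2/2$ and $\int e^{\|z\|_\infty^2/8}d\gamma\le\sqrt2N$, so $\int\|z\|_\infty^2\,d\nu\le K\ln N$. By Cauchy–Schwarz, the means of $Y_j$ under $\Gamma_8$ and $\nu^{\otimes N}$ differ by at most $KN^{7/8}\sqrt{\ln N}$. This proves (C1). ∎

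## Appendix D: Distribution of the flows

We deduce the theorem from (7), returning to the scale $|B_{ab}|\le1$. Note that $\kappa\ge\mathbb E|x|^3\ge1$. For a pair $e=\{i,j\}$, let $x_e$ be the standardized flow and put $b_e(\pi)=B_{\pi(i)\pi(j)}$. Then
$$C_{\max}=C_{\rm rand}+\sigma_AT,\qquad T=\max_\pi2\sum_ex_eb_e(\pi).$$
For Gaussian flows we may take $x_{ij}=(G_{ij}+G_{ji})/\sqrt2$. The diagonal contributes $O(N)$, so $\mathbb ET=\sqrt{2d}\,V+O(N)$.

For other laws we use Lindeberg's method [18], with an interpolation that treats all pairs alike. Put
$$\lambda=\tfrac14\big(\ln N/(\kappa d)\big)^{1/3}\le1/(4\kappa).$$
Replace the maximum by the free energy $T_\lambda$ at inverse temperature $\lambda$, at a cost of at most $N\ln N/\lambda$. Writing $\langle\cdot\rangle$ for the Gibbs average, we have $|\partial_e^3T_\lambda|\le K\lambda^2\langle|b_e|^3\rangle$. Moreover, changing $x_e$ by $s$ changes each Gibbs probability by a factor between $e^{-|s|/\kappa}$ and $e^{|s|/\kappa}$.

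Let each $x_e$ independently have the given law with probability $u$, and be Gaussian otherwise. Then $\frac d{du}\mathbb ET_\lambda$ is the sum over $e$ of the effect of exchanging the two laws at $e$. Expand to second order around $x_e=0$. The first two moments cancel, and the moment hypothesis bounds the remainder by
$$K\kappa\lambda^2\,\mathbb E\langle|b_e|^3\rangle_{x_e=0}\le K'\kappa\lambda^2\,\mathbb E\langle|b_e|^3\rangle.$$
The last step uses $\mathbb Ee^{-|x_e|/\kappa}\ge e^{-1}$. Every permutation has $\sum_e|b_e|^3\le Nd$. Hence $\mathbb ET$ differs from its Gaussian value by at most
$$K\Big(\kappa\lambda^2Nd+\frac{N\ln N}\lambda\Big)\le KN\sqrt{d\ln N}\,\Big(\frac{\kappa^2\ln N}d\Big)^{1/6}.\tag{D1}$$

Finally, let $\pi_*$ be a maximizer and $x'$ an independent copy of $x$. The Efron–Stein and Hölder inequalities give
$$\operatorname{Var}T\le4\,\mathbb E\sum_e(x_e-x_e')^2b_e(\pi_*)^2\le K(N^2\kappa)^{2/3}(Nd)^{1/3}.$$
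Both $\sqrt{\operatorname{Var}T}$ and the diagonal term are bounded by the right side of (D1). With (7), this proves (6). Replacing $x$ by $-x$ gives the statement for $C_{\min}$. ∎

## Appendix E: Particular distance matrices

**Regular graphs.** Let $B$ be $d$-regular with $1\le d\le N^{1-\alpha}$, and let the flows be standard Gaussian. In a maximum cut, every vertex has at least $d/2$ neighbors across the cut. Fill the smaller side $S$ arbitrarily. Then take $\lfloor N/4\rfloor$ further facilities in turn, and give each the free location that maximizes its interaction with the facilities on $S$.

At least $N/4$ locations are free at each step. Any location shares more than $d/4$ neighbors with at most $4d$ locations, itself included. So there are at least $N/(16d)$ free locations whose neighborhoods in $S$ differ pairwise in at least $d/2$ elements. By Sudakov's inequality, each step gains at least $K^{-1}\sqrt{d\ln(N/16d)}$ in expectation. The flows never examined contribute zero on average. Hence, for large $N$,
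$$\mathbb EC_{\max}\ge c_\alpha N\sqrt{d\ln N}.$$
If $d\gg\ln N$, the error in (6) is of smaller order, which proves the first claim. For $\pm1$ flows, $C_{\max}\le Nd$, which is $o(N\sqrt{d\ln N})$ when $d\ll\ln N$. This proves the second.

**Duplicated locations.** Let $B'=TBT^T$, where $T$ is the $nN\times N$ incidence matrix that replaces each location by $n$ copies. We show that $f(B')=f(B)$.

The map $p'\mapsto p=T^Tp'T/n$ sends the set $\mathcal D$ for $B'$ onto that for $B$. A preimage of $p$ is $TpT^T/n$, changed to $I$ once $p$ reaches $I$. Also $\psi(TqT^T)=\psi(q)$. Indeed, copies receive identical fields, and raising each price to the largest in its block can only lower the objective. It follows that $\mathcal P_{B'}(p',r')=n\,\mathcal P_{\sqrt nB}(p,r)$, and homogeneity gives $f(B')=f(B)$.

By the theorem, for standard Gaussian flows and fixed $B$,
$$f(B)=\lim_{n\to\infty}(nN)^{-3/2}\,\mathbb EC_{\max}(B').\tag{E1}$$

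**The hypercube.** Let $N=2^D$ and $B^\circ_{ab}=\langle a,b\rangle$ for $a,b\in\{\pm1\}^D$. We compute (E1) at fixed $D$, with $\ell=nN$ facilities. An assignment is a $D$-tuple $u^1,\dots,u^D\in\{\pm1\}^\ell$ in which all $2^D$ sign patterns occur equally often. Its cost is
$$2\sum_{s=1}^D\sum_{i<j}A_{ij}u_i^su_j^s .$$
By definition, $P_*=\lim\ell^{-3/2}\,\mathbb E\max_u\sum_{i<j}A_{ij}u_iu_j$. Hence $f(B^\circ)\le2DP_*$.

For the converse, fix $b>0$ and $t\in(0,1)$. Let $A^1,\dots,A^D$ be independent copies of $A$. Sample the $u^s$ independently from the Sherrington–Kirkpatrick Gibbs measures at inverse temperature $b$ with couplings $\sqrt{1-t}\,A+\sqrt t\,A^s$. With respect to $A$, each sample has expected energy at least $(P_*-K/b-K\sqrt t-o(1))\ell^{3/2}$.

Put $c_{ij}=\mathbb E[u_i^1u_j^1\mid A]$. For nonempty $S\subset[D]$,
$$\mathbb E\Big(\frac1\ell\sum_i\prod_{s\in S}u_i^s\Big)^2=\frac1{\ell^2}\sum_{i,j}\mathbb E\,c_{ij}^{|S|}.$$
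For $|S|=1$ this equals $1/\ell$, by sign symmetry. For $|S|=2$ it tends to zero by Chatterjee's disorder chaos theorem [19]. That theorem states that, at zero field and fixed temperature, samples from two Gaussian coupling arrays with a fixed correlation in $(0,1)$ have overlap tending to zero in $L^2$. Larger $S$ follow because $|c_{ij}|\le1$.

The frequencies of the sign patterns therefore tend to $2^{-D}$ in probability. Changing $o(\ell)$ sites makes them exactly equal, at a cost of $o(\ell^{3/2})$ since $\|A\|_{\rm op}=O(\sqrt\ell)$. Letting $b\to\infty$ and $t\to0$ gives the exact identity $f(B^\circ)=2DP_*$ for every $D$.

The Hamming distance is $(D-B^\circ_{ab})/2$. Its constant part contributes a fluctuation of order $DN$, which is negligible. Apply the theorem to $B^\circ/D$, with $d=N/D$, and multiply by $D/2$. The main term is $\sigma_AP_*DN^{3/2}$ and the error is $O(N^{3/2})$, as claimed. ∎

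## References

[1] T. C. Koopmans and M. Beckmann, Assignment problems and the location of economic activities. *Econometrica* **25**, 53–76 (1957).

[2] J. B. G. Frenk, M. van Houweninge and A. H. G. Rinnooy Kan, Asymptotic properties of the quadratic assignment problem. *Math. Oper. Res.* **10**, 100–116 (1985).

[3] G. Paul, J. Shao and H. E. Stanley, The random quadratic assignment problem. arXiv:1101.0779.

[4] A. Dembo, A. Montanari and S. Sen, Extremal cuts of sparse random graphs. *Ann. Probab.* **45** (2017).

[5] D. Panchenko, Free energy in the Potts spin glass; Free energy in the mixed $p$-spin models with vector spins. *Ann. Probab.* **46** (2018).

[6] F.-H. Ho, Convergence of the free energy of vector spin glasses with non-convex interactions. arXiv:2609.39307.

[7] J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa and J.-C. Mourrat, Free energy of non-convex vector spin glasses. arXiv:2610.18744, version of December 24, 2026.

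[8] H. Du, S. Gong and R. Huang, The algorithmic phase transition of random graph alignment problem. arXiv:2307.06590.

[9] J. Ma, H. Naves and B. Sudakov, Discrepancy of random graphs and hypergraphs. *Random Struct. Algorithms* **47** (2015).

[10] J.-C. Mourrat, Nonconvex interactions in mean-field spin glass models. *Probab. Math. Phys.* **2** (2021).

[11] J. Barbier and N. Macris, The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. *Probab. Theory Relat. Fields* **174** (2019).

[12] D. Panchenko, *The Sherrington–Kirkpatrick Model* (Springer, 2013).

[13] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators* (Springer, 2014).

[14] A. Montanari, Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* **19** (2008); P. Raghavendra and N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proc. SODA* (2012).

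[15] S. Aida and I. Shigekawa, Logarithmic Sobolev inequalities and spectral gaps: perturbation theory. *J. Funct. Anal.* **126** (1994).

[16] A. J. Stam, Distance between sampling with and without replacement. *Stat. Neerl.* **32** (1978).

[17] F. Otto and C. Villani, Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* **173** (2000).

[18] S. Chatterjee, A simple invariance theorem. arXiv:math/0508213.

[19] S. Chatterjee, Disorder chaos and multiple valleys in spin glasses. arXiv:0907.3381.
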